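# A short proof that planning with delayed feedback is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Walsh, Nouri, Li and Littman proved that planning in a Markov decision process with a constant observation delay is NP-hard. Their proof embeds an unobservable process, whose hardness comes from a second reduction. We give a single direct reduction from Clique. The states and actions are the vertices of the graph plus one extra symbol, and the delay is the clique size minus two. The proof gives strong NP-hardness for every fixed rational discount factor, with rewards in {0, 1}. It also covers environments with arbitrarily little noise and shows that the problem is W[1]-hard when parameterized by the delay.

**Keywords** Delayed feedback · Markov decision processes · Planning · NP-hardness

## 1 Introduction

An agent whose observations arrive late must act without knowing its current state. A remotely driven vehicle, for example, may have executed several commands since it took the picture its operator now sees. The next command has to be suitable wherever those commands may have led.

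With a delay of $k$ steps, the standard remedy is to treat the last observation and the $k$ subsequent actions as the state of a larger Markov decision process (MDP) [8]. This costs time exponential in $k$. Walsh, Nouri, Li and Littman [13, Theorem 2] showed that no general polynomial-time alternative exists unless P = NP, by proving that the planning problem is NP-hard. They also remarked, without giving the construction, that a more involved reduction from 3-SAT yields strong NP-hardness.

Their proof rests on the hardness of unobservable MDPs, due to Papadimitriou and Tsitsiklis [11]. Later work on delays quotes the theorem [3,10], and the recent discussion of computational hardness by Lee and Jamieson [9] again starts from unobservable MDPs. Safety games under delayed control are known to be PSPACE-hard [5], but that result encodes the delay in binary, whereas the delay in [13] must be polynomially bounded.

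This paper proves both the theorem and the remark with one short reduction. The only outside fact the proof uses is that Clique is NP-complete. Section 2 fixes the problem, and Sect. 3 describes the earlier constructions and the new one. Section 4 gives the proof and two corollaries.

## 2 Definitions

We use the model of [13]. A finite *constant-delay MDP* (CDMDP) is a tuple $\langle S,A,P,R,\gamma,k\rangle$. Action $a\in A$ in state $s\in S$ leads to $s'$ with probability $P(s,a,s')$. State $s$ pays a reward $R(s)\in[0,R_{\max}]$, and $\gamma\in(0,1)$ is the discount factor. The functions $P$ and $R$ are given as tables of rationals, and the delay $k$ is polynomially bounded in their size.

Write $s_t$ and $a_t$ for the state and action at time $t$. The *information state* at time $t\ge 0$ is

$$I^t=(s_{t-k},a_{t-k},\dots,a_{t-1}),$$

which has $k+1$ entries. A *policy* is a map $\pi:S\times A^k\to A$, and it plays $a_t=\pi(I^t)$. The initial information state $I^0$ specifies $s_{-k}$ and the $k$ actions already taken when the policy assumes control. The *value* of $\pi$ is

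$$V^\pi(I^0)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t)\Big].$$

Given a CDMDP, $I^0$ and a rational threshold $\theta$, the *CDMDP planning problem* asks whether $V^\pi(I^0)\ge\theta$ for some $\pi$. As in [13], the first $k$ observed rewards are not counted. One may also start discounting at time $-k$ instead of time $0$, and Appendix A covers that convention. A problem is *strongly* NP-hard if it remains NP-hard when all numerators and denominators are written in unary.

An instance of *Clique* is a simple undirected graph $G=(W,E)$ with $n$ vertices and an integer $q$. It asks whether $G$ has $q$ pairwise adjacent vertices. This problem is NP-complete [7]. We may assume $3\le q\le n$, since the other cases are trivial.

## 3 Strategies for proving hardness

We first recall the two closest constructions and what we borrow from each. Neither is needed to check the proof.

### 3.1 Strategy 1: Embedding an unobservable MDP

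The known route has two stages. The first reduces satisfiability to planning without observations [11]. A clause is drawn in secret, and the agent assigns the variables one at a time. The state records the clause, the current variable, and whether the clause has been satisfied.

The second stage [13, Appendix B] converts an unobservable MDP with horizon $k$ into a CDMDP. It uses $k$ start-up states, $k$ time-indexed copies of the state space, and a sink. Rewards are divided by powers of $\gamma$ to cancel the discounting.

The stages can be merged, but the clause-by-variable array and the mechanism that ends the episode remain. The delay serves to keep the agent uninformed until the episode is over.

We keep one idea from [11]: if the threshold demands a perfect score, it only matters which trajectories have positive probability. Bovy et al. [1] use the same idea for intermittently observable MDPs.

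### 3.2 Strategy 2: Vertices as states and actions

Vlassis, Littman and Barber [12] proved hardness for a different problem, that of choosing one action distribution to use at every step. Their states and actions are both the vertices of a graph. Playing a vertex moves the agent there, and costs are read from the adjacency matrix. The Motzkin–Straus theorem then relates the optimal cost to the largest independent set.

We use the same identification of states and actions with vertices. Their dynamics, however, are deterministic, so a delay would hide nothing.

### 3.3 Strategy 3: A new approach, a random walk that may stall

Suppose the agent stands on a vertex and must name a neighbor at every step. A coin decides whether it moves to that neighbor or stays put. Under delay $k$, it could be standing on any of the $k+1$ entries of its information state, so it must name a vertex adjacent to all of them. For instance, with $k=1$ it can survive forever on a triangle, by naming a corner that it neither last saw nor last named.

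Formally, given $(G,q)$ and $\gamma,\delta\in(0,1)$, take a new symbol $\bot$ and set

$$S=A=W\cup\{\bot\},\qquad k=q-2,\qquad I^0=(\bot,\dots,\bot),\qquad \theta=\frac{\gamma}{1-\gamma}.$$

Every vertex has reward $1$, and $\bot$ has reward $0$. At each step an independent coin is tossed, which shows heads with probability $\delta$. The reader may take $\gamma=\delta=1/2$. The transitions follow three rules:

1. If $s_t=\bot$, then $s_{t+1}=a_t$.
2. If $\{s_t,a_t\}\in E$, then $s_{t+1}=a_t$ on heads and $s_{t+1}=s_t$ on tails.
3. Otherwise, $s_{t+1}=\bot$.

The construction has no time index, start-up chain, sink or reward rescaling. The delay itself counts the vertices of the clique.

## 4 Theoretical analysis of the reduction

We first prove the general hardness result and then apply it to two restricted settings.

### 4.1 Hardness results I: the general case

**Theorem 1** *Planning in CDMDPs is strongly NP-hard. For any fixed rationals $\gamma,\delta\in(0,1)$, this holds for instances with discount factor $\gamma$, rewards in $\{0,1\}$ and transition probabilities in $\{0,\delta,1-\delta,1\}$.*

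*Proof* The instance of Sect. 3.3 has $n+1$ states, $n+1$ actions and delay $k<n$. All its other numbers are constants, so it can be written in polynomial time, even in unary. We show that some policy attains $\theta$ if and only if $G$ has a $q$-clique.

By Rule 1, $s_{-k}=\dots=s_0=\bot$ and $s_1=a_0$. Therefore

$$V^\pi(I^0)=\theta-\sum_{t\ge1}\gamma^t\Pr[s_t=\bot].\tag{1}$$

*Suppose $G$ has a $q$-clique $K$.* An information state has only $q-1$ entries, so we can let $\pi$ always play a vertex of $K$ that is not among them. We prove by induction that $s_t\in K$ for all $t\ge1$. First, $s_1=a_0\in K$. If $s_1,\dots,s_t\in K$, then Rule 3 has not yet been used, so each transition has either kept the state or replaced it by the action played. Hence $s_t$ is an entry of $I^t$. Thus $s_t$ and $a_t$ are distinct vertices of $K$, and Rule 2 gives $s_{t+1}\in K$. By (1), $\pi$ has value $\theta$.

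*Suppose $G$ has no $q$-clique*, and let $\pi$ be any policy. Through time $q-1=k+1$, the agent sees only the states $s_{-k}=\dots=s_0=\bot$ and $s_1=a_0$. Its first $q$ actions $a_0,\dots,a_{q-1}$ therefore do not depend on the coins. They do not form a $q$-clique, so $\{a_i,a_j\}\notin E$ for some $0\le i<j\le q-1$. (This includes the cases where an action is repeated or equals $\bot$.)

With probability at least $\delta(1-\delta)^k$, the coin shows heads at time $i$ and tails at all times strictly between $i$ and $j$. On this event, either one of $s_1,\dots,s_j$ is $\bot$, or $s_{i+1}=\dots=s_j=a_i$ and Rule 3 gives $s_{j+1}=\bot$. In both cases $\bot$ is visited at some time in $\{1,\dots,q\}$. By (1),

$$V^\pi(I^0)\le\theta-\gamma^q\delta(1-\delta)^k<\theta.\tag{2}$$

This completes the proof. □

The argument for (2) applies unchanged to policies that use the entire observed history. It extends to randomized policies by conditioning on the agent's own random choices. The theorem therefore holds for these policy classes too.

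### 4.2 Hardness results II: special cases

A finite CDMDP is *mildly stochastic* with parameter $\delta$ (Case III of [13]) if every state–action pair has an outcome of probability at least $1-\delta$. For $\delta=0$ the current state can be computed from the information state, and exact planning takes polynomial time [13, Corollary 1]. Any fixed positive amount of noise changes this.

**Corollary 1** *For every fixed rational $\delta\in(0,1)$, exact planning in mildly stochastic CDMDPs with parameter $\delta$ is strongly NP-hard.*

*Proof* Rules 1 and 3 are deterministic, and Rule 2 keeps the state with probability $1-\delta$. □

We turn to short delays. On an input of length $N$ with $k\ge1$, solving the augmented MDP on $S\times A^k$ takes time $N^{O(k)}$. Two published results on Clique indicate that this exponent has the right order. First, Clique is W[1]-hard with parameter $q$ [4]. Second, assume the Exponential Time Hypothesis (ETH) [6], which says that for some $c>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{cm})$. Then Clique has no algorithm with running time $f(q)\,n^{o(q)}$ for any computable $f$ [2].

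**Corollary 2** *The CDMDP planning problem is W[1]-hard with parameter $k$. Under ETH, it cannot be solved in time $f(k)\,N^{o(k)}$ for any computable $f$.*

*Proof* The reduction runs in polynomial time and has $k=q-2$ and $N=n^{O(1)}$, so both results on Clique carry over. □

## 5 Conclusions and future work

The hardness of delayed planning follows from one observation: an agent on a stalling random walk with delay $k$ can keep naming neighbors forever exactly when the graph has a clique of size $k+2$. This gives the hardness theorem of [13], its strong form, and the two corollaries above.

Our action set grows with the graph, whereas reductions from satisfiability can use a constant number of actions. The theorem of [13] imposes no such restriction. Some growth is needed for Corollary 2, because with $|A|$ fixed the augmented MDP can be solved in time $2^{O(k)}N^{O(1)}$. It would be interesting to find an equally short proof of NP-hardness with two actions.

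## A Appendix: Discounting from the first observation

The augmented MDP and Appendix B of [13] start discounting at the first observed state, $s_{-k}$. In our instances all rewards through time $0$ vanish, so this convention simply multiplies every value by $\gamma^k$. Replacing $\theta$ by $\gamma^k\theta$, which has $O(k)$ bits, proves NP-hardness for every fixed rational $\gamma$ and $\delta$.

For strong NP-hardness under this convention, the threshold must also be short in unary, so we let $\gamma$ and $\delta$ depend on the instance. Take $\delta=1/q$ and $\gamma=1-1/q$, which gives $\theta=q-1$. Each of $\gamma^k$, $\gamma^q$ and $(1-\delta)^k$ is at least $(1-1/q)^q\ge1/4$.

If $G$ has a $q$-clique, the optimal value is $\gamma^k\theta$. Otherwise, by (2), it is at most $\gamma^k\theta-1/(64q)$. The threshold

$$\theta'=\frac{\lfloor 64q\,\gamma^k\theta\rfloor}{64q}$$

satisfies $\gamma^k\theta-1/(64q)<\theta'\le\gamma^k\theta$, so it separates the two cases. Every numerator and denominator in the instance is at most $64q^2$. □

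## References

1. Bovy, E. M., Probine, C., Suilen, M., Topcu, U., & Jansen, N. (2026). On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.
2. Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences, 72*(8), 1346–1367.
3. Chen, M., et al. (2023). Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243.
4. Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science, 141*(1–2), 109–131.
5. Fränzle, M., Winter, S., & Zimmermann, M. (2023). Strategies resilient to delay: Games under delayed control vs. delay games. arXiv:2310.01010.
6. Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences, 62*(2), 367–375.
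7. Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). New York: Plenum.
8. Katsikopoulos, K. V., & Engelbrecht, S. E. (2003). Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control, 48*, 568–574.
9. Lee, H., & Jamieson, K. (2026). Minimax optimal strategy for delayed observations in online reinforcement learning. arXiv:2603.03480.
10. Liotet, P. (2023). *Delays in reinforcement learning*. PhD thesis. arXiv:2309.11096.
11. Papadimitriou, C. H., & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research, 12*(3), 441–450.
12. Vlassis, N., Littman, M. L., & Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory, 4*(4). arXiv:1107.3090.
13. Walsh, T. J., Nouri, A., Li, L., & Littman, M. L. (2009). Learning and planning in environments with delayed feedback. *Autonomous Agents and Multi-Agent Systems, 18*(1), 83–105.
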